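# THE EXACT PRICE OF A NUISANCE PARAMETER IN CONVEX NONPARAMETRIC MODELS: ORACLE RISK AND RADIUS OF INFORMATION

Claude

*Autonomous unpublished manuscript*

We study estimation in Hilbert norm of a function $f$ in a bounded convex class, from white noise or i.i.d. data whose mean, respectively density, is affine in $f$. The model also depends, in a Hölder but otherwise arbitrary way, on an unknown parameter $\theta$ in a bounded subset of $\mathbb R^d$. We compare the minimax risk with two quantities: the minimax risk for known $\theta$, and the square of a deterministic radius of information. Under a growth condition on this radius, and up to logarithms in its argument and a term $o(1/n)$, the risk lies asymptotically between their maximum and their sum, with constants equal to one. When the first quantity dominates, the exact minimax constant is preserved by a suitable plug-in. When the second dominates and is insensitive to these logarithms, it gives the exact risk. The bounds follow from oracle inequalities for arbitrary estimators, which also transfer sharp adaptivity and, in white noise, allow infinite-dimensional $\theta$. As an application we find the exact minimax constant in a periodic deconvolution model with unknown noise scale. The estimators come from a minimax theorem and are not explicit.

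Key words: semiparametric model, nuisance parameter, plug-in, exact minimax constant, adaptive estimation, optimal recovery.

2020 Mathematics Subject Classification: 62G05, 62G20, 62C20.

## 1. Introduction

Let $f$ be an unknown element of a separable real Hilbert space and let $\theta$ be a nuisance parameter. Suppose that we observe either a signal in Gaussian white noise,

$$\textbf{(G)}\qquad X^{(n)}=s_{\theta,f}+n^{-1/2}W,$$

or a sample

$$\textbf{(I)}\qquad X^{(n)}=(X_1,\dots,X_n)\quad\text{i.i.d. with density }p_{\theta,f}.$$

Here $s_{\theta,f}$ belongs to a separable Hilbert space on which $W$ is a white noise. In (I) we put $s_{\theta,f}=\sqrt{2p_{\theta,f}}\in\mathbb L_2$. The signal in (G), and the density in (I), are affine in $f$. This covers periodic signals with unknown period, linear inverse problems with a partly unknown operator, and mixtures with a partly unknown kernel.

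If $\mathcal P$ is the set of possible pairs $(\theta,f)$, the minimax risks for known and for unknown $\theta$ are

$$R_n=\sup_\theta\ \inf_{\hat f}\ \sup_{f:(\theta,f)\in\mathcal P}\mathbb E_{\theta,f}\|\hat f-f\|^2,\qquad R_n^*=\inf_{\hat f}\ \sup_{(\theta,f)\in\mathcal P}\mathbb E_{\theta,f}\|\hat f-f\|^2 .$$

Our purpose is to compare them, constants included.

Castillo, Lévy-Leduc and Matias [4] did so for a periodic signal with unknown period. Given a good preliminary estimator of the period, they showed that Stein's blockwise method still attains Pinsker's constant [16] adaptively. They contrasted this with the convolution model of Butucea and Matias [1], where an unknown noise scale slows down the rate. They observed that no general theory accounted for such behaviour, and asked (Remark 5 of [4]) whether stability under plug-in persists when $\theta$ enters the model in a more general way.

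We show that one deterministic quantity explains both phenomena. Let $\rho(t)$ be the largest radius of a finite set of functions $f$ whose signals $s_{\theta,f}$, with $\theta$ free to vary, are within $t$ of each other. This is a version of the radius of information of optimal recovery [14]. Assume that $f$ ranges over a bounded convex class, that $\theta$ ranges over a bounded subset of $\mathbb R^d$, that $s_{\theta,f}$ is uniformly Hölder in $\theta$, and that $\rho(\lambda t)\le C\lambda\rho(t)$ for $\lambda\ge1$. We prove that

$$(1-o(1))\max\Big\{R_n,\ \rho^2\Big(\frac1{\sqrt n\log n}\Big)\Big\}\ \le\ R_n^*\ \le\ (1+o(1))\Big\{R_n+\rho^2\Big(\frac{\log n}{\sqrt n}\Big)\Big\}+o\Big(\frac1n\Big).\tag{1}$$

No preliminary estimator is assumed, and $\theta$ need not be identifiable. Behind (1) is an oracle inequality: *any* family of estimators designed for known $\theta$ can be used with unknown $\theta$, at the cost of a vanishing fraction of the data and of a remainder governed by $\rho$.

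The closest earlier result is due to Juditsky and Nemirovski [12]. They treat finite unions of convex compact sets, each observed through its own affine map, by pairwise tests between candidate estimates, with a special routine for Euclidean losses. Their procedures are computable, and are minimax within an absolute factor after a logarithmic increase of the sample size. What (1) adds is the constant one in front of both terms, which is what exact asymptotics require.

For linear functionals, the role of moduli of continuity was established by Donoho [7] on convex sets and by Cai and Low [2] on finite unions of convex sets. When the loss is the norm of the observation space, aggregation with leading constant one is classical [15], but this does not cover a loss on $f$ when the map from $f$ to the signal is unknown. We also mention [10] for the shape of a periodic regression function, and [6] for rates when the operator is observed with noise.

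Our method differs from that of [12]. For any prior, the Bayes risk is the Bayes risk for known $\theta$ plus the expected posterior variance of $\mathbb E[f\mid\text{data},\theta]$. By convexity, these conditional means belong to the model. Their signals must be close to each other at some sample size near $n$, since otherwise the data would carry more information about a discretized $\theta$ than its entropy allows. Hence their variance is controlled by $\rho^2$. The information-theoretic tools are known: the chain rule as used by Yang and Barron [19], the Gaussian formula for relative entropy in Verdú [17], and the choice of a good observation time by averaging, as in [8]. Bounds on an excess Bayes risk by mutual information also appear in [18].

Section 2 contains the oracle inequalities (Theorem 1), the general form of (1) (Theorem 2) and the adaptive result (Theorem 3). Section 3 applies them to three models and gives an exact constant in semiparametric deconvolution (Theorem 4). The proofs are gathered in Section 4.

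## 2. Estimation Procedure

**2.1. MAIN ASSUMPTIONS.** The set $\mathcal P$ and the maps $s$ and $p$ may depend on $n$. In (I) the densities are taken with respect to a $\sigma$-finite measure. Throughout, $\|f\|\le D$ on $\mathcal P$.

*Assumptions on the model.* A *cell* is a pair $(\tau,F)$ such that $F$ is convex, $\{\tau\}\times F\subset\mathcal P$, and $f\mapsto s_{\tau,f}$ in (G), or $f\mapsto p_{\tau,f}$ in (I), is affine on $F$. Given $\delta\ge0$, the cell *covers* $(\theta,f)\in\mathcal P$ if

$$f\in F\quad\text{and}\quad\|s_{\theta,f}-s_{\tau,f}\|\le\delta .$$

A *$\delta$-net* is a list of cells $(\tau_j,F_j)$, $j=1,\dots,N$, which together cover $\mathcal P$. We always assume that one is given. Note that only the nuisance parameter is discretized. We call the nuisance *parametric* if

**(P)** $\quad D=O(1)$, $\ \delta\le n^{-2}$ and $\ \log N=O(\log n)$.

Under the assumptions made for (1), a polynomially fine grid of values of $\theta$ satisfies (P).

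*The radius of information.* Let $\pi$ denote a finitely supported probability measure on $\mathcal P$. Write $\operatorname{Var}_\pi f=\mathbb E_\pi\|f-\mathbb E_\pi f\|^2$, and define $\operatorname{Var}_\pi s$ likewise. Put

$$\rho^2(t)=\sup\big\{\operatorname{Var}_\pi f:\ \|s_{\theta,f}-s_{\tau,g}\|\le t\ \text{ for all }(\theta,f),(\tau,g)\in\operatorname{supp}\pi\big\},\qquad \bar\rho(t)=\sup_{v\ge t}\frac tv\,\rho(v).$$

The largest variance of a law on a finite subset of a Hilbert space is the squared radius of that subset, so this agrees with the description in Section 1. If $\Omega(t)$ is the supremum of $\|f-g\|$ subject to $\|s_{\theta,f}-s_{\tau,g}\|\le t$, then $\Omega/2\le\rho\le\Omega/\sqrt2$.

For nonasymptotic bounds it is convenient to use a smoothed version of $\rho$. Call a pair $A,B\ge0$ *admissible* if

$$\operatorname{Var}_\pi f\le A+B\operatorname{Var}_\pi s\quad\text{for all }\pi,\tag{2}$$

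and let $w^2(x)$ be the infimum of $A+Bx^2$ over admissible pairs. Clearly $w(\lambda x)\le\lambda w(x)$ for $\lambda\ge1$.

**Lemma 1.** *For all $x\ge0$ and $t>0$, $\ w^2(x)\le\rho^2(t)+16\,\bar\rho^2(t)\,x^2/t^2$.*

**2.2. ORACLE INEQUALITIES AND PLUG-IN.** Fix $0<m<n$, with $m$ an integer in (I). The data $X^{(m)}$ consist of the first $m$ observations in (I). In (G) they are obtained by adding to $X^{(n)}$ an independent white noise of variance $1/m-1/n$.

Let $\varphi_1,\dots,\varphi_N$ be arbitrary estimators based on $X^{(m)}$. One should think of $\varphi_j$ as the estimator one would use if $\theta$ were known to equal $\tau_j$. After a projection, which does not increase the loss, we may assume $\|\varphi_j\|\le D$. Set

$$r_j(\theta,f)=\mathbb E_{\theta,f}\|\varphi_j(X^{(m)})-f\|^2 .$$

**Theorem 1.** *Let $x=\delta+\sqrt{2\log N/(n-m)}$. In each of the following statements, a single procedure satisfies the inequality for all $(\theta,f)\in\mathcal P$ and all cells $j$ covering $(\theta,f)$.*

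(i) *There is an estimator $\hat f$ such that*
$$\mathbb E_{\theta,f}\|\hat f-f\|^2\le r_j(\theta,f)+w^2(x).$$

(ii) *For every $\gamma>0$ there is a randomized estimator $\hat\jmath$ of the cell whose plug-in satisfies*
$$\mathbb E_{\theta,f}\|\varphi_{\hat\jmath}(X^{(m)})-f\|^2\le(1+\gamma)\,r_j(\theta,f)+(2+\gamma^{-1})\,w^2(x).$$

(iii) *In model* (G), *with $\kappa=\sqrt{m/n}$, there is an estimator $\hat f$ such that*
$$\mathbb E_{\theta,f}\|\hat f-f\|^2\le r_j(\tau_j,f)+w^2(x'),\qquad x'=\frac{\delta}{1-\kappa}+\sqrt{\frac{2\log N}{(1-\kappa)n}} .$$

We shall also see that, when $j$ covers $(\theta,f)$,

$$r_j(\theta,f)\le r_j(\tau_j,f)+3D^2\delta\sqrt n .\tag{3}$$

Under (P) the last term is $o(1/n)$. Part (iii) dispenses with (3) and remains useful when $\delta\gg n^{-1/2}$, as is needed for an infinite-dimensional nuisance.

**2.3. EXACT MINIMAX RISK.**

**Theorem 2.** *Consider model* (G) *with any sequence of nets, or model* (I) *under* (P). *Let $u_n,t_n>0$ satisfy $u_n=o(n^{-1/2})$ and $\delta+\sqrt{(\log N)/n}=o(t_n)$. Then*

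$$\max\{R_n,\ (1-o(1))\rho^2(u_n)\}\le R_n^*\le(1+o(1))R_n+\rho^2(t_n)+o\big(\bar\rho^2(t_n)+n^{-1}\big).$$

*In particular:*

(a) *If $\bar\rho^2(t_n)=o(R_n)$ and $n^{-1}=O(R_n)$, then $R_n^*\sim R_n$. Under* (P), *this risk is attained asymptotically by a plug-in estimator as in Theorem* 1(ii).

(b) *If $R_n+n^{-1}=o(\rho^2(t_n))$, $\ \bar\rho(t_n)=O(\rho(t_n))$ and $\rho(u_n)\sim\rho(t_n)$, then $R_n^*\sim\rho^2(t_n)$.*

Under (P) we may take $t_n=n^{-1/2}\log n$ and $u_n=n^{-1/2}/\log n$, which gives (1).

**Remark 1.** Suppose that a fixed model satisfies (P), that $\rho(t)=t^{a+o(1)}$ with $0\le a\le1$, and that $R_n=n^{-b+o(1)}$ with $b<1$. Then $R_n^*=n^{-\min(a,b)+o(1)}$. If $a>b$ the exact constant is preserved, and if $a<b$ even the rate is lost. Theorem 2 does not settle the boundary case $a=b$, nor give the constant when $0<a<b$.

**Remark 2.** The form of the upper bound cannot be improved in general.

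* *The logarithm is needed.* In (G), let $s_{\theta,f}=f=he_\theta$, with $e_1,\dots,e_N$ orthonormal. Then $R_n=0$, $\bar\rho(t)\le t$ and $w(x)\le x$. Theorem 1(i) with $m\to0$ gives $R_n^*\le2(\log N)/n$. For the least favourable $h$ this is asymptotically an equality as $N\to\infty$ (the single spike problem, see [11], Chapter 8).
* *The sum is needed.* Start from a model without nuisance. Adjoin a parameter $\theta=\pm1$ which does not affect the data, and give $f$ an additional coordinate $h\theta$. Then $R_n^*=R_n+h^2$, while $\rho^2$ increases by $h^2$. Plugging an estimator of $\theta$ into $h\theta$ costs at least $2h^2$ in the worst case, so the constant 2 in Theorem 1(ii) is also needed.

**2.4. ADAPTIVE ESTIMATION.** Theorem 1 holds for each $f$ separately. It therefore transfers the adaptive properties of the $\varphi_j$ to every subclass whose risk dominates $w^2(x)$. In ill-posed problems, however, the radius of a rough class may exceed the risk on a smooth class. For nested classes, the next result charges each class only with its own radius. Let $w_j$ be defined as $w$, with $\mathcal P$ replaced by $\bigcup_{i\le j}\{\tau_i\}\times F_i$.

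**Theorem 3.** *Let $n\ge1$ and $y=\delta+2\log(2Nn)/\sqrt{n-m}$. In both models, parts* (i) *and* (ii) *of Theorem 1 hold with $w^2(x)$ replaced by*
$$4w_j^2(y)+4D^2/n .$$

To use it, one lists the cells of the smallest class first.

## 3. Applications

**3.1. PERIODIC SIGNAL WITH UNKNOWN PERIOD.** The model of [4] is $dX_t=f(t/\theta)\,dt+dW_t$, $|t|\le T/2$, with $f$ real and 1-periodic. It is of type (G), with $n=T$ and signal space $\mathbb L_2([-T/2,T/2],dt/T)$.

Fix $a,c,D>0$ and $0<\alpha\le1$. Let $\theta\in[T^{-c},c\log T]$, and let the Fourier coefficients of $f$ satisfy

$$\sum_k(1+|k|)^{2\alpha}|c_k|^2\le D^2,\qquad\max(|\operatorname{Re}c_1|,|\operatorname{Im}c_1|)\ge a.\tag{4}$$

As in [3], the condition on $c_1$ makes the period identifiable.

**Lemma 2.** *This model has a net satisfying* (P), *and $\bar\rho(t)\le C\{t+(T^{-1}\log T)^\alpha\}$ for large $T$.*

By Lemma 1, Theorem 1 and (3), for any known-period estimators there is an $\hat f$, depending also on $a,c,D,\alpha$, such that

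$$\mathbb E_{\theta,f}\|\hat f-f\|^2\le r_j(\tau_j,f)+C\Big\{\frac{\log T}{T-m}+\Big(\frac{\log T}T\Big)^{2\alpha}\Big\}.$$

Thus, on any convex class intersected with (4), we have $R_T^*\sim R_T$ as soon as $R_T$ is of larger order than $T^{-1}\log T+(T^{-1}\log T)^{2\alpha}$. This condition holds for the Sobolev rate $T^{-2\beta/(2\beta+1)}$, with any $\beta>0$ and $\alpha=\min(\beta,1)$. It also holds for the rate $T^{-2/3}$ of shapes of bounded variation, with $1/3<\alpha<1/2$. The stability found in [4] is therefore special neither to Stein's method nor to smooth shapes.

**3.2. HEAT EQUATION WITH UNKNOWN DIFFUSIVITY.** Let $(e_k)_{k\ge1}$ be the orthonormal sine basis of $\mathbb L_2[0,\pi]$. We observe in space-time white noise

$$s_{\theta,f}(t,z)=\sum_{k\ge1}f_ke^{-\theta k^2t}e_k(z),\qquad0\le t\le1,$$

where $\theta\in[\theta_0,\theta_1]\subset(0,\infty)$. The initial condition belongs to $E(\beta,L)=\{f:\sum k^{2\beta}f_k^2\le L\}$. As $f$ may vanish, $\theta$ has no uniformly consistent estimator. For known $\theta$ the singular values are of order $1/k$, the minimax risk is of order $n^{-2\beta/(2\beta+3)}$, and a blockwise Stein estimator is sharp adaptive [5].

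The function $v\mapsto f_ke^{-\theta v}-g_ke^{-\tau v}$ solves $y''+(\theta+\tau)y'+\theta\tau y=0$. On solutions of this equation, $\int_0^1y^2$ is a positive definite quadratic form in $(y(0),y'(0))$, continuous in $(\theta,\tau)$. The substitution $v=k^2t$ therefore gives

$$\|s_{\theta,f}-s_{\tau,g}\|^2\ge c\sum_kk^{-2}(f_k-g_k)^2 .$$

By Hölder's inequality, $\bar\rho^2(t)\le CL\,t^{2\beta/(\beta+1)}$ on $E(\beta,L)$ for $L\ge1$, with $C$ independent of $\beta$ and $L$.

Put $\ell=\lceil\log n\rceil$ and $m=n-n/\ell$. Apply Theorem 3 to the increasing classes $E(i/\ell,\ell)$, $i=\ell^2,\dots,1$. A polynomial grid in $\theta$ gives $\delta=n^{-2}$, since $\|s_{\theta,f}-s_{\tau,f}\|\le|\theta-\tau|\,\|f\|/\theta_0$. For any family $(\varphi_\tau)$ we obtain one estimator such that, for every fixed $\beta,L>0$, uniformly in $\theta$ and $f\in E(\beta,L)$,

$$\mathbb E_{\theta,f}\|\hat f-f\|^2\le\mathbb E_{\tau,f}\|\varphi_\tau(X^{(m)})-f\|^2+n^{-2\beta/(2\beta+2)+o(1)},$$

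where $\tau$ is the grid point nearest to $\theta$. The remainder is negligible for every $\beta$. Hence any family that is sharp adaptive for known diffusivity, uniformly in $\theta$, yields a sharp adaptive estimator for unknown diffusivity.

**3.3. DECONVOLUTION WITH UNKNOWN NOISE SCALE.** We turn to a periodic counterpart of the model of [1]. Let $0<\theta_0<\theta_1$, $0<\beta<\nu$, $b>\beta+1/2$ and $l_k=ck^{-b}$ with $c>0$. Take $\mathcal P=[\theta_0,\theta_1]\times F$, where

$$F=\{f\in E(\beta,L):\ f_k\ge l_k\text{ for all }k\ge1\},\qquad L'=L-\sum_kk^{2\beta}l_k^2>0 .$$

The lower bound on the coefficients ensures identifiability. In (G) the signal is the sequence $(e^{-\theta k^\nu}f_k)_{k\ge1}$.

In (I) we observe, modulo 1, the sum of a variable with density $1+\sqrt2\sum f_k\cos(2\pi kz)$ and of an independent symmetric stable error of unknown scale. Thus

$$p_{\theta,f}(z)=1+\sqrt2\sum_{k\ge1}e^{-\theta k^\nu}f_k\cos(2\pi kz).$$

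In this case we also assume $1/2<\beta<\nu\le2$ and $8L\sum k^{-2\beta}\le1$, so that all densities lie between $1/2$ and $3/2$.

**Theorem 4.** *Let $M=\max_{z>0}z^{-\beta/\nu}(1-e^{-z})$. In both models, $R_n=O((\log n)^{-2\beta/\nu})$, whereas*

$$R_n^*\sim\frac{M^2L'}4\left(\frac{(2b-2\beta-1)\,\theta_1\log\log n}{\nu\log n}\right)^{2\beta/\nu}.$$

The deterioration of the rate was discovered in [1], for a different class of densities on the real line. Under a polynomial lower bound on the Fourier transform, the rates there are determined up to constants. Theorem 4 gives the constant in the present model, through a deterministic computation of $\rho$.

## 4. Proofs

Below, $C$ is a constant whose value may vary from one occurrence to the next.

We first record a fact common to both models. Let two parameters have signals at distance $t$, and let $q,q'$ be the corresponding densities of $X^{(n)}$. Then $(\int\sqrt{qq'})^2$ equals $e^{-nt^2/4}$ in (G) and $(1-t^2/4)^{2n}$ in (I). In either case

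$$\Big(\int\sqrt{qq'}\Big)^2\ge1-nt^2/2 .\tag{5}$$

The total variation distance is therefore at most $t\sqrt{n/2}$. Since losses are bounded by $4D^2$, this proves (3).

**4.1. PROOF OF THEOREM 1.** Let $\mathcal A$ be the set of triples $(\theta,f,j)$ such that cell $j$ covers $(\theta,f)$. The first step is a reduction to Bayes risks.

**Lemma 3.** *Consider either all randomized estimators with values in the ball of radius $D$, or all randomized plug-in rules $\varphi_{\hat\jmath}(X^{(m)})$. Let $G:\mathcal A\to\mathbb R$. Suppose that for every finitely supported prior $\pi$ on $\mathcal A$ some procedure has Bayes risk at most $\int G\,d\pi$. Then a single procedure has risk at most $G$ at every point of $\mathcal A$.*

Fix such a prior, draw $(\theta,f,J)$ from it, and put $\pi_j=\mathbb P(J=j)$. We reveal the data progressively.

In (I), let $\mathcal G_u=\sigma(X_1,\dots,X_{\lfloor u\rfloor})$ for $0\le u\le n$. In (G), let $(\mathcal G_u)$ be the filtration of $Y_u=us_{\theta,f}+W_u$, where $(W_u)$ is a cylindrical Brownian motion and $X^{(u)}=Y_u/u$. Given $X^{(m)}$ and $X^{(n)}$, this path can be simulated by Brownian bridges without knowledge of the parameter, so procedures may use it.

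Let $Z$ be some side information which determines $J$ and is conditionally independent of the data given $(\theta,f,J)$. Define

$$\bar f_u=\mathbb E[f\mid\mathcal G_u],\qquad \bar f^Z_u=\mathbb E[f\mid\mathcal G_u,Z],\qquad b_u^2=\mathbb E\|\bar f_u^Z-\bar f_u\|^2 .$$

Let $S_u^Z=\mathbb E[s_{\theta,f}\mid\mathcal G_u,Z]$ in (G) and $S_u^Z=(2\,\mathbb E[p_{\theta,f}\mid\mathcal G_u,Z])^{1/2}$ in (I). Define $S_u$ in the same way without conditioning on $Z$.

**Lemma 4.** *Let $P$ be the law of the data up to time $n$, $P_Z$ their conditional law given $Z$, and $\mathrm{KL}$ the Kullback–Leibler divergence. Then*
$$\int_0^n\mathbb E\big[\|S_u^Z-S_u\|^2\,\big|\,Z\big]\,du\le2\,\mathrm{KL}(P_Z,P).$$

Both lemmas are proved at the end of this subsection.

Given $Z$, the function $f$ takes finitely many values, all in the convex set $F_J$. Consequently

$$\bar f_u^Z\in F_J\quad\text{and}\quad\big\|s_{\tau_J,\bar f_u^Z}-S_u^Z\big\|\le\delta .\tag{6}$$

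The inequality follows from affinity on the cell, together with convexity of the norm in (G) and joint convexity of the squared Hellinger distance in (I).

By (6), the conditional law of $(\tau_J,\bar f_u^Z)$ given $\mathcal G_u$ is carried by $\mathcal P$. More precisely, it is carried by finitely many polytopes on which $s$ is continuous, so (2) applies to it by approximation. Under this law, $\bar f_u^Z$ has mean $\bar f_u$, and the variance of the signal is at most its mean squared distance to $S_u$. Take expectations, use (6), and optimize over admissible pairs. This gives

$$b_u\le w\Big(\delta+\big(\mathbb E\|S_u^Z-S_u\|^2\big)^{1/2}\Big).\tag{7}$$

Moreover, by Pythagoras' theorem,

$$\mathbb E\|f-\bar f_u\|^2=\mathbb E\|f-\bar f_u^Z\|^2+b_u^2 .\tag{8}$$

*Part* (i). Take $Z=J$. Since $dP_j/dP\le1/\pi_j$,

$$\mathrm{KL}(P_j,P)\le\log(1/\pi_j),\qquad\mathbb E\,\mathrm{KL}(P_J,P)\le\log N.\tag{9}$$

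By Lemma 4, some $u\in[m,n]$ satisfies $\mathbb E\|S_u^J-S_u\|^2\le2\log N/(n-m)$. For this $u$, (7) gives $b_u\le w(x)$. Now $\varphi_J=\varphi_J(X^{(m)})$ is measurable with respect to $(\mathcal G_u,J)$, so

$$\mathbb E\,r_J(\theta,f)=\mathbb E\|f-\bar f_u^J\|^2+\mathbb E\|\varphi_J-\bar f_u^J\|^2.\tag{10}$$

By (8), the estimator $\bar f_u$ has Bayes risk at most $\mathbb E\,r_J(\theta,f)+b_u^2$. Lemma 3 concludes.

*Part* (ii). With the same $u$, let $\hat\jmath$ minimize $\|\varphi_j-\bar f_u\|$. This choice is $\mathcal G_u$-measurable. By (8) and (10),

$$\begin{aligned}\mathbb E\|\varphi_{\hat\jmath}-f\|^2&=\mathbb E\|\varphi_{\hat\jmath}-\bar f_u\|^2+\mathbb E\|f-\bar f_u\|^2\\&\le\mathbb E\|\varphi_J-\bar f_u\|^2+\mathbb E\|f-\bar f_u^J\|^2+b_u^2\\&\le(1+\gamma)\,\mathbb E\|\varphi_J-\bar f_u^J\|^2+\mathbb E\|f-\bar f_u^J\|^2+(2+\gamma^{-1})b_u^2\\&\le(1+\gamma)\,\mathbb E\,r_J(\theta,f)+(2+\gamma^{-1})b_u^2 .\end{aligned}$$

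Apply Lemma 3 to plug-in rules.

*Part* (iii). We enlarge the side information so that it corrects the discretization error. Put $m'=\kappa n$ and

$$\sigma^2=\frac1m-\frac1{m'}=\frac{1-\kappa}{\kappa^2n}.$$

Take $Z=(J,V)$ with

$$V=s_{\theta,f}-s_{\tau_J,f}+\sigma W',$$

where $W'$ is an independent white noise. Given $(\theta,f,J)$, the difference $X^{(m')}-V$ has exactly the law of $X^{(m)}$ under $(\tau_J,f)$. For $u\ge m'$ it is measurable with respect to $(\mathcal G_u,Z)$. Hence

$$\mathbb E\|f-\bar f_u^Z\|^2\le\mathbb E\,r_J(\tau_J,f).$$

Next, $\mathbb E\,\mathrm{KL}(P_Z,P)$ is the mutual information between $Z$ and the data. By data processing and the chain rule, it is at most

$$I(Z;\theta,f,J)\le\log N+I(V;\theta,f\mid J)\le\log N+\frac{\delta^2}{2\sigma^2}.$$

The last step bounds the conditional information by the mean divergence from the law of $\sigma W'$. By Lemma 4, some $u\in[m',n]$ satisfies

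$$\mathbb E\|S_u^Z-S_u\|^2\le\frac{2\log N}{(1-\kappa)n}+\frac{\kappa^2\delta^2}{(1-\kappa)^2}.$$

Then (7) gives $b_u\le w(x')$, and we conclude by (8) and Lemma 3. $\square$

4.1.1. *Proof of Lemma* 3. The laws of $(X^{(m)},X^{(n)})$ are dominated by a probability measure $\mu$. By Jensen's inequality, further randomization does not help estimators. Those with values in the closed ball of radius $D$ form a weakly compact convex subset of the Hilbert-valued space $\mathbb L_2(\mu)$. A randomized plug-in rule is described by its vector of selection probabilities, and these vectors form a weakly compact convex subset of $\mathbb L_2(\mu;\mathbb R^N)$.

In both cases the risk at a given parameter is convex and, by bounded convergence, strongly continuous. It is therefore weakly lower semicontinuous. The Bayes risk minus $\int G\,d\pi$ is affine in $\pi$. By the minimax theorem [9], the minimum over procedures and the supremum over finitely supported priors may be interchanged, and the minimum is attained. $\square$

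4.1.2. *Proof of Lemma* 4. In (I), the chain rule writes $\mathrm{KL}(P_Z,P)$ as the sum over $u=0,\dots,n-1$ of the $P_Z$-expected divergences between the predictive densities $(S_u^Z)^2/2$ and $S_u^2/2$. Since $\mathrm{KL}(p,q)\ge\|\sqrt p-\sqrt q\|^2$, each divergence is at least $\|S_u^Z-S_u\|^2/2$.

In (G), project $Y$ on the finite-dimensional span of the signals in the support of the prior. The remaining coordinates are independent noise. By the innovation theorem ([13], Chapter 7), $Y$ is a Brownian motion with the bounded adapted drift $S_u^Z$ under $P_Z$, and with drift $S_u$ under $P$. Girsanov's formula gives the assertion with equality; see also [17]. $\square$

**4.2. PROOF OF THEOREM 2.** We begin with the lower bound. The inequality $R_n\le R_n^*$ is immediate.

Let $\pi$ put masses $\pi_i$ on parameters $(\theta_i,f_i)$ whose signals are within $u_n$ of each other. Let $q_i$ be the densities of the data and $\bar q=\sum\pi_iq_i$. The Bayes risk is the expected posterior variance,

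$$\frac12\sum_{i,k}\pi_i\pi_k\|f_i-f_k\|^2\int\frac{q_iq_k}{\bar q}.$$

By the Cauchy–Schwarz inequality, the integral is at least $(\int\sqrt{q_iq_k})^2$. So (5) yields $R_n^*\ge(1-nu_n^2/2)\operatorname{Var}_\pi f$, and we take the supremum over $\pi$.

For the upper bound, choose $\eta\to0$ so slowly that $\eta\ge n^{-1/4}$ and

$$\delta+\sqrt{(\log N)/n}=o(\eta t_n).$$

Put $m=\lceil(1-\eta)n\rceil$. Then $x$ and $x'$ are $o(t_n)$. By Lemma 1, both $w^2(x)$ and $w^2(x')$ are at most $\rho^2(t_n)+o(\bar\rho^2(t_n))$.

It remains to check that passing from $n$ to $m$ is harmless for known $\theta$. Fix a cell $j$ and $f_0\in F_j$. Let $\psi$ be an estimator at sample size $n$ with risk at most $R_n+n^{-2}$ on this cell. For $0<\lambda<1$ and $f\in F_j$, the point $f_\lambda=\lambda f+(1-\lambda)f_0$ belongs to $F_j$. Given data of size $n$ with parameter $(\tau_j,f_\lambda)$, the estimator $f_0+(\psi-f_0)/\lambda$ of $f$ has risk at most $(R_n+n^{-2})/\lambda^2$. Such data can be produced from $X^{(m)}$ under $(\tau_j,f)$, as follows.

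* In (G), take $\lambda=\sqrt{m/n}$ and use $\lambda X^{(m)}+(1-\lambda)s_{\tau_j,f_0}$.
* In (I), take $\lambda=1-2\eta$. Independently for each of $n$ draws, use a new observation with probability $\lambda$, and otherwise simulate from $p_{\tau_j,f_0}$. By Hoeffding's inequality, more than $m$ observations are needed with probability at most $e^{-2\sqrt n}$. In that event output $0$.

After averaging over the randomization and projecting on the ball of radius $D$, we obtain estimators $\varphi_j$ such that

$$\max_j\sup_{f\in F_j}r_j(\tau_j,f)\le(1+o(1))R_n+o(1/n).$$

The upper bound follows from Theorem 1(iii) in (G), and from Theorem 1(i) and (3) in (I). Statements (a) and (b) follow from the two bounds. For the plug-in assertion, use Theorem 1(ii) and (3) with $\gamma\to0$ slowly enough. $\square$

4.2.1. *Proof of Lemma* 1. Let $(s,f)$ and $(s',f')$ be independent draws under $\pi$, and let $H=\max(\|s-\mathbb Es\|,\|s'-\mathbb Es\|)$. We have

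$$\operatorname{Var}_\pi f=\tfrac12\mathbb E\|f-f'\|^2,\qquad\mathbb EH^2\le2\operatorname{Var}_\pi s.$$

Conditionally on $\{H\le t/2\}$, the two draws are i.i.d. from a law whose signals have diameter at most $t$. So this event contributes at most $\rho^2(t)$ to the variance. On its complement,

$$\|f-f'\|\le2\rho(2H)\le4H\bar\rho(t)/t .$$

Hence the pair $A=\rho^2(t)$, $B=16\bar\rho^2(t)/t^2$ is admissible. $\square$

**4.3. PROOF OF THEOREM 3.** We keep the notation of subsection 4.1, with $Z=J$. In view of the proofs of parts (i) and (ii), it suffices to find $u\in[m,n]$ such that

$$b_u^2\le\sum_j4\pi_jw_j^2(y)+4D^2/n.\tag{11}$$

We may assume $N\ge2$. Write $q_i=\mathbb P(J=i\mid\mathcal G_u)$ and $\mathbb E_j=\mathbb E[\,\cdot\mid J=j]$. Then

$$b_u^2=\mathbb E\sum_{i<j}q_iq_j\|\bar f_u^i-\bar f_u^j\|^2=\sum_j\pi_jd_j(u),\qquad d_j(u)=\mathbb E_j\sum_{i<j}q_i\|\bar f_u^i-\bar f_u^j\|^2 .$$

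Since $d_j\le4D^2$, the indices with $\pi_j<1/(Nn)$ contribute at most $4D^2/n$.

Fix any other $j$, and a pair $(A,B)$ admissible for the first $j$ cells. Apply (2) to the uniform law on two points and use (6). For $i<j$ this gives

$$\|\bar f_u^i-\bar f_u^j\|^2\le4A+B\big(2\delta+\|S_u^i-S_u\|+\|S_u^j-S_u\|\big)^2 .\tag{12}$$

Put $\ell=\log(2Nn)\ge1$. By Lemma 4 and (9),

$$\int_0^n\mathbb E_j\|S_u^j-S_u\|^2du\le2\ell\le4\ell^2.$$

To bound the other term, let $h_u=\sum_iq_i\|S_u^i-S_u\|^2$ and $Q=\int_0^nh_u\,du$. Given $\mathcal G_v$, the subsequent data follow the same model, with the posterior as prior. So Lemma 4 and (9) give

$$\mathbb E\Big[\int_v^nh_u\,du\ \Big|\ \mathcal G_v\Big]\le2\log N\quad\text{for every }v.$$

We now use Khasminskii's moment argument. Write $Q^k$ as $k!$ times an integral over $u_1<\dots<u_k$ and condition successively. This yields $\mathbb EQ^k\le k!(2\log N)^k$, whence $\mathbb E\exp\{Q/(4\log N)\}\le2$. The same expectation under $\mathbb E_j$ is at most $2/\pi_j$. By Jensen's inequality,

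$$\mathbb E_jQ\le4\log N\,\log(2/\pi_j)\le4\ell^2 .$$

Inserting these bounds in (12) and using Minkowski's inequality, we get

$$\frac1{n-m}\int_m^nd_j(u)\,du\le4A+B\Big(2\delta+\frac{4\ell}{\sqrt{n-m}}\Big)^2=4(A+By^2).$$

Optimize over $(A,B)$ and sum over $j$. Then (11) holds on average over $u\in[m,n]$, and hence for some $u$. $\square$

**4.4. PROOF OF THEOREM 4.** The signal is Lipschitz in $\theta$, uniformly on $F$, so (P) holds. For known $\theta$, invert the empirical coefficients up to the index $K=\lfloor(\log n/(4\theta_1))^{1/\nu}\rfloor$ and set the others to zero. The risk is at most $2Kn^{-1/2}+LK^{-2\beta}$, which proves the bound on $R_n$.

We shall prove that, as $t\to0$,

$$\rho(t)\sim\tfrac12M\sqrt{L'}\,\Delta(t)^{\beta/\nu},\qquad\Delta(t)=\frac{q\,\theta_1\log\ell}{\nu\ell},\qquad\ell=\log\frac1t,\qquad q=b-\beta-\frac12 .\tag{13}$$

Asymptotically, the right-hand side is unaffected by constant or logarithmic factors in $t$. Its ratio to $t$ is decreasing near $0$, and $\rho$ is bounded, so (13) also gives $\bar\rho=O(\rho)$. Theorem 2(b) then yields the result.

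In (I) the densities lie in $[1/2,3/2]$, so distances between signals are within constant factors of those in (G). It is thus enough to prove (13) in (G). Fix a small $\gamma>0$.

*Upper bound.* Consider finitely many parameters whose signals are within $t$ of each other. Let $(\theta,g)$ be one with the largest first component, and let $(\theta-v,f)$ be any of them. With $K=\lfloor((1-\gamma)\ell/\theta_1)^{1/\nu}\rfloor$, we have

$$\sum_{k\le K}\big(f_k-e^{-vk^\nu}g_k\big)^2\le e^{2\theta_1K^\nu}t^2\le t^{2\gamma}.\tag{14}$$

For small $t$ we have $t^\gamma\le l_K/2$, and so $g_k\ge e^{vk^\nu}l_k/2$ for $k\le K$. Summing over $(1-\gamma)K\le k\le K$ in the Sobolev constraint gives

$$L\ge c_\gamma K^{-2q}\exp\{2v(1-\gamma)^\nu K^\nu\}.$$

Therefore $0\le v\le U$, where

$$U=\frac{q\log K+C_\gamma}{(1-\gamma)^\nu K^\nu}\sim(1-\gamma)^{-\nu-1}\Delta(t).$$

Define a centre $a$ by $a_k=\frac12(1+e^{-Uk^\nu})g_k$ for $k\le K$ and $a_k=0$ for $k>K$. By (14), each $f$ under consideration satisfies

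$$\|f-a\|\le\tfrac12\big\|\big((1-e^{-Uk^\nu})g_k\big)_k\big\|+t^\gamma+\sqrt L\,K^{-\beta}.$$

The last two terms are $o(U^{\beta/\nu})$.

Write $g=l+g'$. Since $l$ and $g'$ are nonnegative, $\sum k^{2\beta}g_k'^2\le L'$. As $1-e^{-Uk^\nu}\le MU^{\beta/\nu}k^\beta$, the contribution of $g'$ to the norm on the right is at most $M\sqrt{L'}\,U^{\beta/\nu}$. The contribution of $l$ is $o(U^{\beta/\nu})$ by dominated convergence, because $\beta<\nu$. Hence

$$\rho(t)\le(\tfrac12+o(1))M\sqrt{L'}\,U^{\beta/\nu}.$$

*Lower bound.* Let $z_*$ attain the maximum defining $M$. Set

$$K=\Big\lceil\Big(\frac{(1+\gamma)\ell}{\theta_1}\Big)^{1/\nu}\Big\rceil,\quad v=\frac{1-\gamma}{1+\gamma}\Delta(t),\quad k_0=\lfloor(z_*/v)^{1/\nu}\rfloor,\quad h=(1-\gamma)\sqrt{L'}\,k_0^{-\beta}.$$

Then $k_0\to\infty$, $k_0=o(K)$ and $vK^\nu\sim(1-\gamma)q\log K$. Define

$$f_k=l_k+he^{-vk_0^\nu}\mathbf 1_{k=k_0},\qquad g_k=e^{vk^\nu}f_k\ \ (k\le K),\qquad g_k=l_k\ \ (k>K).$$

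We check that $f,g\in F$. For small $t$, the inequality $vk^\nu\le v+(1-\gamma/2)q\log k$ holds at $k=1$ and at $k=K$. By convexity in $\log k$, it holds in between. So $k^{2\beta}e^{2vk^\nu}l_k^2\le Ck^{-1-\gamma q}$ for $k\le K$. The cross term at $k_0$ is $O(k_0^{\beta-b})$, and dominated convergence gives

$$\sum_kk^{2\beta}g_k^2\longrightarrow\sum_kk^{2\beta}l_k^2+(1-\gamma)^2L'<L .$$

Since $l_k\le f_k\le g_k$, both sequences eventually belong to $F$.

The signals of $(\theta_1,g)$ and $(\theta_1-v,f)$ agree up to index $K$. For small $t$ their distance is at most

$$e^{-(\theta_1-v)K^\nu}\|l\|\le t^{1+\gamma}K^q\|l\|\le t.$$

Consequently

$$2\rho(t)\ge\|f-g\|\ge h\big(1-e^{-vk_0^\nu}\big)\sim(1-\gamma)M\sqrt{L'}\,v^{\beta/\nu}.$$

Letting $\gamma\to0$ in the two bounds proves (13). $\square$

**4.5. PROOF OF LEMMA 2.** The class (4) is a union of four convex sets. Truncating $f$ to frequencies $|k|\le K$ changes its signal by at most $2DK^{-\alpha}$. For the truncated function, replacing $\theta$ by $\tau$ changes the signal by at most $CK^{3/2}T|\theta^{-1}-\tau^{-1}|$. Taking $K$ to be a large power of $T$ and a polynomially fine grid gives (P).

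Let $d=\|s_{\theta,f}-s_{\tau,g}\|$. It remains to prove that

$$\|f-g\|\le C\{d+(T^{-1}\log T)^\alpha\}.$$

We may assume $d\le a/4$ and $\lambda=\theta/\tau\ge1$. Put $h=\lambda-1$, and let $H$ be the largest even integer not exceeding $T/(2\theta)$. For large $T$,

$$\frac1H\int_0^H\big(f(z)-g(\lambda z)\big)^2dz\le4d^2.\tag{15}$$

We first show that $h\le C/H$. If $h>0$, integrate $f(z)-g(\lambda z)$ against $e^{-2i\pi z}$ over $[0,H]$. Using (4), (15) and $|k\lambda-1|\ge|k-1|$, we find

$$\frac a2\le\sum_k\frac{|c_k(g)|}{\pi H|k\lambda-1|}\le\frac D{\pi H}\Big(\frac1h+2\Big).$$

Thus $h\le C/H\le CT^{-1}\log T$.

Next, uniformly in $z_0$,

$$\|g(\lambda\,\cdot+z_0)-g(\cdot+z_0)\|_{\mathbb L_2[0,1]}\le Ch^\alpha.\tag{16}$$

Indeed, the part of $g$ with frequencies $|k|>1/h$ has norm at most $Dh^\alpha$. The remaining part $g_0$ contributes at most $h\|g_0'\|\le2\pi Dh^\alpha$.

Put $a_j=\|f-g(\cdot+jh)\|$. Cutting (15) into unit intervals and using (16), we obtain

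$$\frac1H\sum_{j=0}^{H-1}a_j\le2d+Ch^\alpha .$$

Since shifts are isometries,

$$\|f-g\|\le a_i+\|g(\cdot+(i+j)h)-g(\cdot+jh)\|\le a_i+a_{i+j}+a_j .$$

Averaging over $0\le i,j<H/2$ gives $\|f-g\|\le6(2d+Ch^\alpha)$. $\square$
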